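# A short proof of the central limit theorem for model calibration in survey data integration

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the central limit theorem of Wang, Kim and Kim (2021) for regression analysis with model-calibrated survey weights. Clearing the denominator of the weights gives one exact identity, from which the rate of the Lagrange multiplier, consistency and the joint normal limit follow in a few lines. No expansion in the multiplier and no theorem on extremum estimators is needed. We also show that the theorem is false under its printed conditions alone. Its full conclusion is proved after adding two mild conditions, and examples show that neither can be deleted. A short proof is also given for the companion theorem, in which the benchmark is estimated from an external sample.

## 1. Introduction

Calibration weighting is a standard way to bring external information into the analysis of a probability sample. Chen and Sitter (1999) and Wu and Rao (2006) developed its pseudo empirical likelihood form, and Wu and Sitter (2001) introduced calibration on a working model. Wang, Kim and Kim (2021), WKK hereafter, calibrate on the estimating function of a reduced regression model and then fit the full model with the new weights. Their main result, Theorem 1, states that the regression estimator and the Lagrange multiplier are jointly asymptotically normal under the sampling design.

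Such results are usually proved in the manner of Qin and Lawless (1994): one bounds the multiplier, proves consistency by a separate argument, and expands the equations in the parameter and the multiplier together. WKK take this route, as do Zhao, Rao and Wu (2020) for public-use survey data. Chaudhuri, Handcock and Rendall (2022) study the same stacked equations as WKK for independent observations, under conditions of the Qin–Lawless type. Lu and Wang (2026) treat a related integration problem with linear calibration weights by Taylor linearization.

In this paper, all three steps are read off from one algebraic identity. The identity itself is not new. Owen (1990, 2001) applies it to the constraint in order to bound the multiplier, and our bound on the multiplier is his. It also underlies the first-order conditions of Newey and Smith (2004) and the control variate interpretation of Antoine, Bonnal and Renault (2007). Our observation is that applying it also to the regression equation, at the estimated parameter, replaces the other two steps.

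The paper makes three contributions. First, it gives a proof that uses only elementary inequalities, the mean value theorem and Slutsky's theorem. Second, it corrects the statement. No proof can use only the printed conditions of WKK, because the limit under those conditions need not be normal. We add an equicontinuity condition and a moment condition, one for each of two unjustified steps in the original argument. The conclusion and the generality of the sampling design are unchanged. Third, it shortens the proof of Theorem 2 of WKK.

Section 2 fixes the notation and reviews the existing arguments, and Section 3 derives the identity. The theorems are stated in Section 4 and the counterexamples appear in Section 5. Section 6 concludes, and the Appendix contains the proofs. Numbered results of WKK refer to the arXiv version.

## 2. Basic Setup

A probability sample $\mathcal S_1$ of (expected) size $n$ is drawn from a finite population of size $N$, and $n\to\infty$ as $N\to\infty$. Unit $i$ has response $y_i$, covariates $x_i=(x_{i1},x_{i2})$ and design weight $d_i>0$. As in WKK, all of these may depend on $N$. Sums run over $\mathcal S_1$ unless indicated, and $\tilde d_i=d_i/\sum d_j$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

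The target $\beta_{0N}$ and the benchmark $\alpha_N^*$ solve, respectively,
$$
\sum_{i=1}^N U_1(\beta;x_i,y_i)=0,\qquad \sum_{i=1}^N U_2(\alpha;x_{i1},y_i)=0 .
$$
Put $u_i(\beta)=U_1(\beta;x_i,y_i)$ and $v_i=U_2(\alpha_N^*;x_{i1},y_i)$, with weighted means $\bar u(\beta)=\sum\tilde d_iu_i(\beta)$ and $\bar v=\sum\tilde d_iv_i$.

The calibration weights maximize $\sum\tilde d_i\log w_i$ subject to $\sum w_i=1$ and $\sum w_iv_i=0$, and they are then used to estimate $\beta$. Thus $\hat\eta=(\hat\beta^\top,\hat\lambda^\top)^\top$ solves
$$
\sum\hat w_iu_i(\hat\beta)=0,\qquad \sum\hat w_iv_i=0,\qquad \hat w_i=\frac{\tilde d_i}{1-v_i^\top\hat\lambda}>0. \tag{1}
$$
Let $\eta_0=(\beta_{0N}^\top,0^\top)^\top$.

We recall two existing arguments for comparison. Qin and Lawless (1994) locate the estimator by comparing the profile likelihood at the centre and on the boundary of a ball of radius $n^{-1/3}$. WKK instead argue that the reweighted estimating function converges uniformly, square it, and invoke the consistency theorem for extremum estimators (Newey and McFadden, 1994). Both finish with a Taylor expansion in $(\beta,\lambda)$. Its remainder must be controlled for a random function with poles in $\lambda$.

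## 3. Proposed Approach

Clearing the denominator in (1) gives
$$
\hat w_i=\tilde d_i+\hat w_i\,v_i^\top\hat\lambda. \tag{2}
$$
Multiply (2) by $u_i(\hat\beta)$ or by $v_i$, and sum over the sample. The left side vanishes by (1), so
$$
\bar u(\hat\beta)+\hat B\hat\lambda=0,\qquad \bar v+\hat H\hat\lambda=0, \tag{3}
$$
where
$$
\hat B=\sum\hat w_iu_i(\hat\beta)v_i^\top,\qquad \hat H=\sum\hat w_iv_iv_i^\top .
$$

Equations (3) are exact. The second bounds $\hat\lambda$. The first then shows that $\hat\beta$ nearly solves the uncalibrated equation $\bar u(\beta)=0$, which gives consistency. Together they form a triangular linear system for $\hat\eta-\eta_0$, once the mean value theorem is applied to $\bar u$. No function involving the calibration weights is ever differentiated.

## 4. Theoretical properties

### 4.1 The benchmark $\alpha_N^*$ is known

Define
$$
A(\beta)=\frac{\partial\bar u(\beta)}{\partial\beta^\top},\qquad B(\beta)=\sum\tilde d_iu_i(\beta)v_i^\top,\qquad H=\sum\tilde d_iv_iv_i^\top .
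$$
In this notation the conditions of WKK are as follows. All limiting matrices are non-random.

**C1.** Some compact set $\mathcal A$ contains every $\alpha_N^*$, and $Z=\sup_{\alpha\in\mathcal A}\max_{i\in\mathcal S_1}\|U_2(\alpha;x_{i1},y_i)\|=o_p(n^{1/2})$.

**C2.**

- a. The $\beta_{0N}$ lie in a compact set $\Omega$ and converge to an interior point $\beta_p$.
- b. $\sup_{\beta\in\Omega}\|\bar u(\beta)-U_0(\beta)\|=o_p(1)$, where $U_0$ is continuous on $\Omega$ and vanishes only at $\beta_p$.
- c. $A(\beta_{0N})=\mathcal I_{11}+o_p(1)$, with $\mathcal I_{11}$ invertible.
- d. $B(\beta_{0N})=\mathcal I_{12}+o_p(1)$.
- e. $H=\mathcal I_{22}+o_p(1)$, with $\mathcal I_{22}$ positive definite.

**C3.** $n^{1/2}(\bar u(\beta_{0N})^\top,\bar v^\top)^\top\to\mathcal N(0,\Sigma_u)$ in distribution, where $\Sigma_u$ has blocks $\Sigma_{jk}$, $j,k=1,2$.

We add two conditions. A statement holds *locally uniformly* if it holds uniformly over $\|\beta-\beta_p\|\le\epsilon_N$ for every non-random sequence $\epsilon_N\to0$. Let
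$$
M_k(\beta)=\sum\tilde d_i\|u_i(\beta)\|\,\|v_i\|^k,\qquad k=1,2 .
$$

**R1.** $U_1$ is differentiable in $\beta$ near $\beta_p$, and $A(\beta)=\mathcal I_{11}+o_p(1)$ and $B(\beta)=\mathcal I_{12}+o_p(1)$ locally uniformly.

**R2.** $M_1(\beta)=o_p(n^{1/2})$ uniformly on $\Omega$, and $M_2(\beta)=o_p(n^{1/2})$ locally uniformly.

Each condition supplies something that the original proof takes for granted. That proof asserts a Taylor remainder $o_p(\|\hat\eta-\eta_0\|)$, although C2 controls the Jacobian only at $\eta_0$. Condition R1 is the usual equicontinuity of the Jacobian, required here only on the slice $\lambda=0$. Also, the proof of Lemma A2 of WKK bounds a sum of the form $\|\sum\tilde d_ic_iu_i\|$ by $\max_i|c_i|\,\|\sum\tilde d_iu_i\|$. The norm belongs inside the sum, so a bound on absolute moments such as R2 is needed.

Below, $\hat\eta$ is any estimator that satisfies (1) and $\hat\beta\in\Omega$ with probability tending to one. WKK presume that one exists. Appendix B shows that this follows from the conditions.

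**Theorem 1.** *Under C1–C3, the following hold in distribution.*

*(a) $n^{1/2}\hat\lambda\to\mathcal N(0,\mathcal I_{22}^{-1}\Sigma_{22}\mathcal I_{22}^{-1})$.*

*(b) If R1 and R2 also hold, then*
$$
n^{1/2}(\hat\eta-\eta_0)\to\mathcal N\big(0,\ \mathcal I^{-1}\Sigma_u(\mathcal I^{-1})^\top\big),\qquad
\mathcal I=\begin{pmatrix}\mathcal I_{11}&\mathcal I_{12}\\0&\mathcal I_{22}\end{pmatrix}.
$$

Appendix A contains the proof. The limit in (b) is exactly the one asserted in Theorem 1 of WKK. Section 5 shows that (b) fails if either R1 or R2 is deleted, or if $o_p$ is relaxed to $O_p$ in R2.

**Remark 1.** Given C1 and C2e, either of the following implies R2.

- The analogue of C1 for $U_1$, namely $\sup_\Omega\max_i\|u_i(\beta)\|=o_p(n^{1/2})$, as in Assumption 4(ii) of Zhao, Rao and Wu (2020). Indeed, $M_k\le\max_i\|u_i\|(\operatorname{tr}H)^{k/2}$.
- The moment bound $\sup_\Omega\sum\tilde d_i\|u_i(\beta)\|^2=O_p(1)$. Then $M_1=O_p(1)$ uniformly by the Cauchy–Schwarz inequality, and $M_2\le ZM_1$.

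In linear and logistic regression, $u_i(\beta)=\{y_i-m(x_i^\top\beta)\}x_i$ with $m'$ and $m''$ bounded. There, $\sum\tilde d_i(\|x_i\|^4+y_i^4)=O_p(1)$ gives the moment bound above and makes $A$ and $B$ Lipschitz with $O_p(1)$ constants. Together with C1 and C2, it therefore implies both R1 and R2.

### 4.2 The benchmark is estimated from an external sample

Write $\bar v(\alpha)=\sum\tilde d_iU_2(\alpha;x_{i1},y_i)$. Let $\hat\alpha_1$ solve $\bar v(\alpha)=0$, with variance estimator $V_1$. An independent external sample supplies $\hat\alpha_2$ and $V_2$. The generalized least squares benchmark of WKK is
$$
\hat\alpha^*=\hat\alpha_1+W_n(\hat\alpha_2-\hat\alpha_1),\qquad W_n=(V_1^{-1}+V_2^{-1})^{-1}V_2^{-1}=V_1(V_1+V_2)^{-1}. \tag{4}
$$
We use their remaining conditions in the following form.

**C4.** $\partial\bar v(\alpha)/\partial\alpha^\top=\mathcal I(\alpha)+o_p(1)$ uniformly on $\mathcal A$, where $\mathcal I(\cdot)$ is non-random and $\mathcal I(\alpha_N^*)$ tends to an invertible matrix $\mathcal I_0$.

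**C5.**

- a. $\hat\alpha_k-\alpha_N^*=o_p(1)$ for $k=1,2$.
- b. $nV_1=O_p(1)$.
- c. $V_1$ and $V_2$ are positive definite with probability tending to one.
- d. $W_n=W+o_p(1)$, with $W$ non-random.
- e. For some $\gamma(n)>0$, $\gamma(n)(\hat\alpha_2-\alpha_N^*)\to\mathcal N(0,\Sigma_2)$ in distribution and $\gamma(n)^2V_2=\Sigma_2+o_p(1)$.

Condition C5b is the consequence of design consistency that WKK use. We also make explicit three conventions behind their expansions and rate comparisons: $U_2$ is continuously differentiable in $\alpha$, the set $\mathcal A$ contains a ball of fixed radius about each $\alpha_N^*$, and $\Sigma_2$ is nonsingular.

**Theorem 2.** *Under C3–C5, $n^{1/2}(\bar u(\beta_{0N})^\top,\bar v(\hat\alpha^*)^\top)^\top\to\mathcal N(0,\tilde\Sigma_u)$ in distribution in each of the following cases, with $\tilde\Sigma_{11}=\Sigma_{11}$.*

*Case 1. If $nV_2=\Sigma_c+o_p(1)$ with $\Sigma_c$ non-random, then*
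$$
\tilde\Sigma_{12}=\tilde\Sigma_{21}^\top=\Sigma_{12}(\mathcal I_0W\mathcal I_0^{-1})^\top,\qquad
\tilde\Sigma_{22}=\mathcal I_0W\{\Sigma_c+\mathcal I_0^{-1}\Sigma_{22}(\mathcal I_0^{-1})^\top\}W^\top\mathcal I_0^\top .
$$

*Case 2. If $W=0$, then all blocks other than $\tilde\Sigma_{11}$ vanish.*

The proof, in Appendix C, expands about $\hat\alpha_1$, where $\bar v(\cdot)$ vanishes. This removes the preliminary lemma on the rate of $\hat\alpha^*$ and the comparison of $\gamma(n)$ with $n^{1/2}$.

**Remark 2.** Appendix A does not use how the vectors $v_i$ were constructed. Suppose that C1 and the hypotheses of Theorem 2 hold, and that C2, R1 and R2 hold with $v_i=U_2(\hat\alpha^*;x_{i1},y_i)$. Then Theorem 2 takes the place of C3, and Theorem 1(b) holds with $\tilde\Sigma_u$ for the estimator calibrated at $\hat\alpha^*$. This is the limit in Corollary 2 of WKK.

## 5. Counterexamples

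Both examples use the same design. Let $n$ be a multiple of 4 and $N=n^3$. Split the population into four equal strata and draw a simple random sample of size $n/4$ from each, so that $\tilde d_i=1/n$. The data are as follows.

- In the first stratum, $y_i=1$ for half of the units and $y_i=-1$ for the rest.
- In the other three strata, $y_i$ equals $1$, $-1$ and $0$, respectively.
- Among the units sharing a stratum and a value of $y_i$, half have $x_{i1}=1$ and half have $x_{i1}=-1$.

Take $U_2=y-\alpha$ and $\mathcal A=\Omega=[-1,1]$. Then $\alpha_N^*=0$, $v_i=y_i$ and $H=3/4$, so C1 and C2e hold.

Since $n^2/N\to0$, the design can be coupled to agree with sampling with replacement with probability tending to one. By the classical limit theorems, $n^{-1}\sum x_{i1}y_i=o_p(1)$, and the sample means satisfy
$$
n^{1/2}(\bar x_1,\bar y)^\top\to\mathcal N\{0,\operatorname{diag}(1,1/4)\}.
$$
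The sample proportions of $y_i=\pm1$ are $(3/4\pm\bar y)/2$, so (1) gives $\hat\lambda=-4\bar y/3$. By (2), $\sum\hat w_ix_{i1}=\bar x_1+\hat\lambda\sum\hat w_ix_{i1}y_i$, and the last sum is $n^{-1}\sum x_{i1}y_i+O(|\hat\lambda|)=o_p(1)$. Hence
$$
\Big(n^{1/2}\sum\hat w_ix_{i1},\ n^{1/2}\hat\lambda\Big)\to(\xi,\zeta) \tag{5}
$$
in distribution, where $\xi\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,4/9)$ are independent.

In both examples $\beta_{0N}=0$, $\bar u(0)=\bar x_1$, $U_0(\beta)=-\beta$ and $\mathcal I_{12}=0$, and the root $\hat\beta$ is unique.

**Example 1 (R1 cannot be deleted).** Let $x_{i2}=n^{1/2}$ for all $i$, and
$$
U_1=x_1-\beta-\frac{\sin(x_2\beta)}{2x_2}.
$$
Conditions C1–C3 hold with $\mathcal I_{11}=-3/2$, and R2 holds because $U_1$ is bounded. The asserted limit of $T=n^{1/2}\hat\beta$ is $\mathcal N(0,4/9)$. This would give $P(T\le\pi)\to\Phi(3\pi/2)$, where $\Phi$ is the standard normal distribution function. However, (1) reads
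$$
T+\tfrac12\sin T=n^{1/2}\sum\hat w_ix_{i1}.
$$
The left side is strictly increasing in $T$, so (5) gives $P(T\le\pi)\to\Phi(\pi)$.

**Example 2 (R2 cannot be deleted).** Let $x_{i2}$ equal $0$, $n^{1/2}$, $n^{1/2}$ and $-2n^{1/2}$ in the four strata, and let $U_1=x_1+x_2-\beta$. Every sample has $\sum x_{i2}=\sum x_{i2}y_i=0$. Therefore C1–C3 and R1 hold with $\mathcal I_{11}=-1$, and $M_1=M_2=O(n^{1/2})$ uniformly on $\Omega$. The asserted limit of $n^{1/2}\hat\beta$ is $\mathcal N(0,1)$. However,
$$
\sum\hat w_ix_{i2}=\frac{n^{1/2}}4\Big(\frac1{1-\hat\lambda}+\frac1{1+\hat\lambda}-2\Big)=\frac{n^{1/2}\hat\lambda^2}{2(1-\hat\lambda^2)} .
$$
By (5), $n^{1/2}\hat\beta\to\xi+\zeta^2/2$ in distribution. This limit has mean $2/9$ and is not normal.

## 6. Conclusion

The limit theory of the model calibration estimator follows from the exact equations (3). Of the usual argument, only Owen's bound on the multiplier and an expansion of the uncalibrated estimating function remain. The limit of the multiplier holds under the printed conditions of WKK, whereas that of the regression estimator requires more. Conditions R1 and R2 suffice and neither can be deleted, although we do not claim that they are necessary for every individual design.

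Non-smooth estimating functions are a natural next step. Differentiability enters the proof of Theorem 1 only through the mean value theorem for $\bar u$, which does not involve calibration.

## Appendix

Relations between random quantities below are understood to hold with probability tending to one.

### A. Proof of Theorem 1

*The multiplier.* Since $0<1-v_i^\top\hat\lambda\le1+Z\|\hat\lambda\|$, we have $\hat H\succeq H/(1+Z\|\hat\lambda\|)$ in the positive semidefinite order. By (3), $\hat\lambda=-\hat H^{-1}\bar v$, so C1, C2e and C3 give
$$
\|\hat\lambda\|\le(1+Z\|\hat\lambda\|)\,\|H^{-1}\|\,\|\bar v\|=O_p(n^{-1/2})+o_p(1)\|\hat\lambda\|.
$$
Thus $\hat\lambda=O_p(n^{-1/2})$ and $Z\|\hat\lambda\|=o_p(1)$. In particular $\hat w_i\le2\tilde d_i$, and (2) yields
$$
\|\hat H-H\|\le2\|\hat\lambda\|Z\operatorname{tr}H=o_p(1),\qquad \|\hat B-B(\hat\beta)\|\le2\|\hat\lambda\|M_2(\hat\beta). \tag{6}
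$$
Part (a) follows from $\hat\lambda=-\hat H^{-1}\bar v$, C2e, C3 and Slutsky's theorem.

*Consistency.* By (3) and R2,
$$
\|\bar u(\hat\beta)\|=\|\hat B\hat\lambda\|\le2M_1(\hat\beta)\|\hat\lambda\|=o_p(1),
$$
so $U_0(\hat\beta)=o_p(1)$ by C2b. By continuity and compactness, $\|U_0\|$ is bounded away from zero outside each neighbourhood of $\beta_p$. Hence $\hat\beta\to\beta_p$ in probability. Consequently, for some non-random $\epsilon_N\to0$, both $\hat\beta$ and $\beta_{0N}$ lie within $\epsilon_N$ of $\beta_p$.

*The joint limit.* The mean value theorem gives $\bar u(\hat\beta)=\bar u(\beta_{0N})+\hat A(\hat\beta-\beta_{0N})$, where each row of $\hat A$ is the corresponding row of $A$ at a point between $\beta_{0N}$ and $\hat\beta$. So (3) becomes
$$
\begin{pmatrix}\hat A&\hat B\\0&\hat H\end{pmatrix}n^{1/2}(\hat\eta-\eta_0)=-n^{1/2}\begin{pmatrix}\bar u(\beta_{0N})\\ \bar v\end{pmatrix}.
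$$
By (6), R1, R2 and C2e, the matrix on the left tends in probability to the invertible matrix $\mathcal I$. Part (b) follows from C3 and Slutsky's theorem. ∎

### B. Existence of a solution to (1)

Assume C1–C3, R1 and R2. The regression weights $r_i=\tilde d_i(1-v_i^\top H^{-1}\bar v)$ satisfy $\sum r_iv_i=0$. They are positive because $Z\|H^{-1}\bar v\|=o_p(1)$, so after normalization they are feasible. Hence $\sum\tilde d_i\log w_i$ attains its maximum over the compact feasible set at positive weights $\hat w_i$. The Lagrange conditions are $\tilde d_i/\hat w_i=\phi-v_i^\top\hat\lambda$, and multiplying by $\hat w_i$ and summing gives $\phi=1$.

The bounds on $\hat\lambda$ and $\hat w_i$ in Appendix A do not involve $\hat\beta$. By (2), C3, R1 and R2, uniformly on the ball $\|\beta-\beta_{0N}\|\le n^{-1/4}$,
$$
\sum\hat w_iu_i(\beta)=\bar u(\beta)+\{B(\beta)+o_p(1)\}\hat\lambda=\mathcal I_{11}(\beta-\beta_{0N})+o_p(n^{-1/4}).
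$$
Thus the continuous map $\beta\mapsto\beta-\mathcal I_{11}^{-1}\sum\hat w_iu_i(\beta)$ sends this closed ball into itself. By Brouwer's theorem it has a fixed point, which lies in $\Omega$ and solves (1). ∎

### C. Proof of Theorem 2

By C4, $\mathcal I(\cdot)$ is a uniform limit of continuous functions on the compact set $\mathcal A$, so it is uniformly continuous. By (4) and C5, both $\hat\alpha_1$ and $\hat\alpha^*$ equal $\alpha_N^*+o_p(1)$. Since $\bar v(\hat\alpha_1)=0$, the mean value theorem, applied row by row, gives matrices $J_1,J_2=\mathcal I_0+o_p(1)$ with
$$
\bar v(\alpha_N^*)=J_1(\alpha_N^*-\hat\alpha_1),\qquad \bar v(\hat\alpha^*)=J_2W_n(\hat\alpha_2-\hat\alpha_1).
$$
Put $e_n=V_2^{-1/2}(\hat\alpha_2-\alpha_N^*)$ and $F_n=W_n(nV_2)^{1/2}$. Eliminating $\hat\alpha_1$ gives
$$
n^{1/2}\bar v(\hat\alpha^*)=J_2W_nJ_1^{-1}\,n^{1/2}\bar v(\alpha_N^*)+J_2F_ne_n. \tag{7}
$$
The vector $e_n$ is independent of $\mathcal S_1$, and by C5e it converges in distribution to a standard normal vector.

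In Case 1, $F_n=W\Sigma_c^{1/2}+o_p(1)$. In Case 2, the last expression for $W_n$ in (4) gives $V_2W_n^\top=(I-W_n)V_1$, where $I$ is the identity matrix. Therefore
$$
F_nF_n^\top=W_n(I-W_n)\,nV_1=o_p(1),
$$
and $F_n=o_p(1)$. In both cases, the stated limit follows from (7), C3 and Slutsky's theorem. ∎
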